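# Quantile Filtered Policy Improvement by Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the safe policy improvement bound of Brandfonbrener et al. (2021) for quantile filtered imitation learning (QFIL). The proof rests on the Bellman equation and one coupling: draw an action from the behavior policy, keep it if it passes the filter, and otherwise redraw it from the filtered policy. It needs no trust region theorem, no comparison of state distributions, and no distribution functions. It also removes a factor of $1/(1-\tau)$ from the imitation term. Two constants in the original statement must be read as suprema of absolute values, as the original proof reads them, and we show that the bound is false otherwise.

## 1 Introduction

An offline RL algorithm must improve on a behavior policy using only the data that this policy collected. QFIL does so by imitating the actions whose estimated values lie above the $\tau$ quantile at their state. Brandfonbrener et al. (2021, Proposition 1) bound the resulting improvement from below by a Wasserstein distance, minus penalties for value estimation, imitation, and distribution shift. Their proof makes a separate calculation for each term and imports the trust region bound of Achiam et al. (2017).

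In this paper we replace those calculations with one pair of random actions: a behavior action, and the same action redrawn if the filter rejects it. The redraw never lowers the estimated value, it happens with probability $\tau$, and it makes no set of actions more than $1/(1-\tau)$ times as likely. These facts give the Wasserstein, distribution shift, and value estimation terms respectively. The imitation term comes from the definition of total variation.

We obtain the full guarantee, for general state and action spaces, by adding four inequalities. The argument uses no outside result beyond the Bellman equation and Jensen's inequality.

## 2 Setup

Consider an MDP with transition kernel $P$, mean reward $r$, discount $\gamma\in[0,1)$, and initial distribution $\rho$. The value functions of a policy $\pi$ satisfy

$$Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P|s,a}[V^\pi(s')],\qquad V^\pi(s)=\mathbb E_{a\sim\pi|s}[Q^\pi(s,a)].$$

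Write $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\mathbb E_{s\sim\rho}[V^\pi(s)]$. The behavior policy is $\beta$, and its discounted state distribution is $d_\beta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\beta(s_t\in\cdot)$.

Fix $\tau\in[0,1)$. One-step QFIL uses $N$ samples to form an estimate $\widehat Q^\beta$ of $Q^\beta$ and a threshold $\widehat V_{\tau,\beta}$. As in the original analysis, the threshold is assumed to be an exact quantile at each state:

$$\mathbb P_{a\sim\beta|s}\big(\widehat Q^\beta(s,a)\le \widehat V_{\tau,\beta}(s)\big)=\tau. \tag{1}$$

An action *passes* at $s$ if $\widehat Q^\beta(s,a)>\widehat V_{\tau,\beta}(s)$. QFIL returns a policy $\hat\pi$ trained to imitate the samples that pass. Its target is the filtered policy

$$\pi_\tau(da|s)=\beta(da|s)\,\frac{\mathbf 1[a\text{ passes at }s]}{1-\tau}. \tag{2}$$

The original definition of $\pi_\tau$ lets ties pass. By (1), that version has total mass one only when ties have probability zero, and then it agrees with (2).

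The pushforward $\widehat Q^\beta_{\sharp,\pi}(\cdot|s)$ is the law of $\widehat Q^\beta(s,a)$ for $a\sim\pi(\cdot|s)$. The distance $W_1(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Total variation is $D_{TV}(\mu\|\nu)=\frac12\sup_{|f|\le1}|\mathbb E_\mu f-\mathbb E_\nu f|$.

## 3 Our argument: keep or redraw

We first define the coupling. We then state the guarantee and explain where each of its terms comes from.

### 3.1 The coupling

Draw $s\sim d_\beta$ and $a\sim\beta(\cdot|s)$. **If $a$ passes, set $b=a$. Otherwise, draw $b$ afresh from $\pi_\tau(\cdot|s)$.**

Given $s$, the action $b$ has law $\pi_\tau(\cdot|s)$ in either case, because $\pi_\tau$ is $\beta$ conditioned on passing. The pair has three further properties.

1. **Agreement:** $b=a$ with probability $1-\tau$, by (1).
2. **Coverage:** given $s$, the laws of $a$ and $b$ are both at most $\beta(\cdot|s)/(1-\tau)$, by (2).
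3. **Order:** $\widehat Q^\beta(s,b)\ge\widehat Q^\beta(s,a)$, since a redraw replaces a failing action with a passing one.

### 3.2 Theoretical analysis

Besides (1), we use the remaining assumptions and definitions of Brandfonbrener et al. (2021).

1. With high probability (whp), $\mathbb E_{s\sim d_\beta,\,a\sim\beta|s}[(Q^\beta(s,a)-\widehat Q^\beta(s,a))^2]\le\varepsilon_Q(N)$.
2. Given $n$ samples $s\sim d$, $a\sim\pi(\cdot|s)$, the imitation learner whp returns $\hat\pi$ with $\mathbb E_{s\sim d}[D_{TV}(\hat\pi(\cdot|s)\|\pi(\cdot|s))]\le\varepsilon_\pi(n)$.
3. The constants are $Q^\beta_{\max}=\sup_{s,a}|Q^\beta(s,a)|$ and $A^\beta_{\max}=\sup_{s,a}|A^\beta(s,a)|$.

The original statement omits the absolute values in item 3. Its proof uses them, and Section 5 shows that neither can be dropped. We take $Q^\beta_{\max}$ to be finite, since otherwise the bound says nothing. The Bellman equation for $\beta$ then makes $r$ bounded, and hence all value functions are bounded.

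We also keep the original sampling conventions: the data are draws of $s\sim d_\beta$, $a\sim\beta(\cdot|s)$, and the filtered dataset is counted at its expected size $(1-\tau)N$. By (1) and (2), a sample conditioned on passing has law $d_\beta(ds)\,\pi_\tau(da|s)$. So item 2 reads

$$\mathbb E_{s\sim d_\beta}\big[D_{TV}(\hat\pi(\cdot|s)\|\pi_\tau(\cdot|s))\big]\le\varepsilon,\qquad\text{where }\varepsilon:=\varepsilon_\pi((1-\tau)N). \tag{3}$$

**Proposition 1.** *Whenever the error bounds in item 1 and (3) hold, and therefore whp,*

$$
\begin{aligned}
(1-\gamma)\big(J(\hat\pi)-J(\beta)\big)\ \ge\ &\mathbb E_{s\sim d_\beta}\Big[W_1\big(\widehat Q^\beta_{\sharp,\pi_\tau}(\cdot|s),\ \widehat Q^\beta_{\sharp,\beta}(\cdot|s)\big)\Big]\\
&-2\left(\sqrt{\frac{\varepsilon_Q(N)}{1-\tau}}+\varepsilon\,Q^\beta_{\max}+\frac{\gamma A^\beta_{\max}}{1-\gamma}(\tau+\varepsilon)\right).
\end{aligned}
$$

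The original bound has $\varepsilon Q^\beta_{\max}/(1-\tau)$ in place of $\varepsilon Q^\beta_{\max}$ and is otherwise identical, so Proposition 1 implies it. The proof is in Appendix A.

To see where the terms come from, consider the expected gain from replacing $a$ by $b$. Up to imitation error, the left side is this gain measured by $Q^{\hat\pi}$. Agreement lets us measure it by $Q^\beta$ instead, at the price of the term proportional to $\tau$. Coverage lets us measure it by $\widehat Q^\beta$, at the price of the square root. By order, what remains is the cost of a transport plan, which is at least $W_1$.

## 4 Related work

The closest work is Brandfonbrener et al. (2021), which contains the only earlier proof of this guarantee that we know of. The algorithm, the statement, and the idea of passing from $\hat\pi$ to $\pi_\tau$ and from $Q^\beta$ to $\widehat Q^\beta$ are theirs. So is the observation that the estimated gain is a Wasserstein distance. The two proofs compare as follows.

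| Term | Earlier proof | This proof |
|---|---|---|
| Wasserstein | Compute the filtered CDF, prove dominance by cases, apply the inverse CDF formula for $W_1$ | Order and the definition of $W_1$ |
| Distribution shift | Import a trust region bound, apply a triangle inequality, integrate $\lvert\pi_\tau-\beta\rvert$ | Agreement and the Bellman equation |
| Value estimation | Treat the two policies separately, compute the second moment of the importance weights | Coverage and Jensen's inequality |
| Imitation | Apply Bayes' rule, reweight the states, apply Hölder's inequality | The definition of $D_{TV}$, with (3) |

Another relevant line of work concerns general policy improvement bounds. The imported result is Corollary 1 of Achiam et al. (2017), whose proof compares the state distributions of two policies through a perturbation identity for inverse matrices. We instead use the performance difference identity of Kakade and Langford (2002) along trajectories of $\beta$, so that $d_\beta$ is the only state distribution to appear. This use of the identity is known. Tomczak et al. (2019, Lemma 5) express the error of the trust region objective through the difference of two Q functions and recover earlier bounds from it. Tang et al. (2020) iterate a version of the same identity. We therefore claim no novelty for Lemma 2 below. Substituting such a derivation into the earlier proof would replace its one citation but leave all of its calculations in place.

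Coupling the actions of two policies is also an established technique, used by Schulman et al. (2015) to bound distribution shift. Our pair is the standard maximal coupling (Levin et al., 2009, Proposition 4.7), applied to a distribution and its conditioning on an event. Our contribution is to notice that for a quantile filter this coupling is also ordered, and to arrange the proof so that this one pair accounts for the gain as well as the penalties.

## 5 Synthetic examples

Two examples show that the absolute values in item 3 are necessary, both in Proposition 1 and in the original bound. They play no role in the proof.

**Signed Q values.** Suppose $Q^\beta_{\max}$ meant $\sup Q^\beta$, and let $\varepsilon>0$. Subtract $c$ from every reward and $c/(1-\gamma)$ from $\widehat Q^\beta$ and $\widehat V_{\tau,\beta}$. The only term that changes is the one containing $Q^\beta_{\max}$. It sends the lower bound to $+\infty$ as $c\to\infty$.

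**Signed advantages.** Suppose $A^\beta_{\max}$ meant $\sup A^\beta$. Fix $\gamma\in(0,1)$ and put $p=1-\tau$. Take states $x,y,z$, with initial state $x$, and actions *go* and *stop*. Playing *go* at $x$ leads to $y$, and every other transition leads to $z$. The reward is $-1$ for *go* at $y$ and zero otherwise. The behavior plays *go* with probability $p$ at every state.

The only nonzero Q values are $Q^\beta(y,\textit{go})=-1$ and $Q^\beta(x,\textit{go})=-\gamma p$, so $\sup A^\beta=p$. Let $\widehat Q^\beta(s,a)=p\,\mathbf 1[a=\textit{go}]$ and $\widehat V_{\tau,\beta}=p/2$, which satisfy (1). The estimation error is at most $2$ at $(y,\textit{go})$, a pair of probability at most $p^2$, and at most $2p$ elsewhere. We may thus take $\varepsilon_Q=8p^2$.

With exact imitation, $\varepsilon=0$ and $\hat\pi$ always plays *go*. The bound would then imply

$$-\gamma(1-\gamma)(1-p^2)\ \ge\ -2\sqrt{8p}-\frac{2\gamma p}{1-\gamma},$$

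which fails for small $p$. Shifting the rewards and estimates by constants gives the same failure with nonnegative rewards.

## 6 Discussion

We have derived the QFIL guarantee from the effect of redrawing a rejected action. The proof also shows what the constant $\gamma A^\beta_{\max}/(1-\gamma)$ is for: it serves only to bound $\|Q^{\hat\pi}-Q^\beta\|_\infty$, and any other bound on that norm can replace it. For example, when rewards lie in $[0,1]$ one may use $\gamma/(1-\gamma)$, which improves the guarantee whenever $A^\beta_{\max}>1$.

## A Proof of Proposition 1

Put $C=\gamma A^\beta_{\max}/(1-\gamma)$. We start with two standard consequences of the Bellman equation.

**Lemma 2.** *For every policy $\pi$,*

$$(1-\gamma)\big(J(\pi)-J(\beta)\big)=\mathbb E_{s\sim d_\beta,\,a\sim\beta|s}\big[V^\pi(s)-Q^\pi(s,a)\big]\qquad\text{and}\qquad\|Q^\pi-Q^\beta\|_\infty\le C.$$

*Proof.* Along a trajectory of $\beta$, telescoping gives the identity:

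$$\sum_{t\ge0}\gamma^t\,\mathbb E\big[V^\pi(s_t)-Q^\pi(s_t,a_t)\big]=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V^\pi(s_t)-\gamma V^\pi(s_{t+1})-r(s_t,a_t)\big]=J(\pi)-J(\beta).$$

For the inequality, subtract the Bellman equations of the two policies:

$$(Q^\pi-Q^\beta)(s,a)=\gamma\,\mathbb E_{s'\sim P|s,a,\ a'\sim\pi|s'}\big[(Q^\pi-Q^\beta)(s',a')+A^\beta(s',a')\big].$$

Thus $\|Q^\pi-Q^\beta\|_\infty\le\gamma\|Q^\pi-Q^\beta\|_\infty+\gamma A^\beta_{\max}$, and we rearrange. ∎

*Proof of Proposition 1.* Take $(s,a,b)$ from Section 3.1 and write $\Delta f=\mathbb E[f(s,b)-f(s,a)]$.

**Imitation.** Given $s$, the value $V^{\hat\pi}(s)$ is the mean of $Q^{\hat\pi}(s,\cdot)$ under $\hat\pi$, while $b$ has law $\pi_\tau$. Lemma 2 gives $|Q^{\hat\pi}|\le Q^\beta_{\max}+C$. So by (3), replacing $V^{\hat\pi}(s)$ with $Q^{\hat\pi}(s,b)$ in the identity of Lemma 2 yields

$$(1-\gamma)\big(J(\hat\pi)-J(\beta)\big)\ \ge\ \Delta Q^{\hat\pi}-2\varepsilon\,(Q^\beta_{\max}+C). \tag{4}$$

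**Distribution shift.** We have $|Q^{\hat\pi}-Q^\beta|\le C$, and by agreement $b$ differs from $a$ only with probability $\tau$. Hence

$$\Delta Q^{\hat\pi}\ \ge\ \Delta Q^\beta-2\tau C. \tag{5}$$

**Value estimation.** By coverage, $Q^\beta-\widehat Q^\beta$ has second moment at most $\varepsilon_Q(N)/(1-\tau)$ at each of $(s,a)$ and $(s,b)$. Jensen's inequality gives

$$\Delta Q^\beta\ \ge\ \Delta\widehat Q^\beta-2\sqrt{\frac{\varepsilon_Q(N)}{1-\tau}}. \tag{6}$$

**Transport.** Given $s$, the values $\widehat Q^\beta(s,b)$ and $\widehat Q^\beta(s,a)$ are a coupling of the two pushforwards. By order and the definition of $W_1$,

$$\Delta\widehat Q^\beta=\mathbb E\big|\widehat Q^\beta(s,b)-\widehat Q^\beta(s,a)\big|\ \ge\ \mathbb E_{s\sim d_\beta}\Big[W_1\big(\widehat Q^\beta_{\sharp,\pi_\tau}(\cdot|s),\ \widehat Q^\beta_{\sharp,\beta}(\cdot|s)\big)\Big]. \tag{7}$$

Adding (4)–(7) proves the proposition. ∎
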